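# Accelerated dynamics with dry friction for convex potentials: nonsmooth case, optimal rates, and fast convergence for almost every threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, we study the inertial system with dry friction of threshold $r>0$ and viscous damping $\alpha/s$, $\alpha>1$, that Adly and Attouch obtained by time scaling and averaging. For smooth convex potentials, they proved that trajectories have finite length and velocity $o(1/s)$. They left the nonsmooth case open. For isotropic friction, we extend their theorem to every proper, lower semicontinuous, convex potential that is bounded from below. For initial data of finite energy, there is a unique strong solution, and it has no shocks. When $\alpha>3$, it satisfies Ekeland's stationarity inequality up to an error $o(1/s^2)$. For each potential and initial condition, and for almost every $r$, the trajectory equals $x_\infty+\zeta s^{1-\alpha}$ up to a Gaussian remainder, and its velocity is $\mathcal O(s^{-\alpha})$. No strong convexity or error bound is assumed. When the gradient is Lipschitz continuous on bounded sets, this expansion also holds for anisotropic frictions satisfying an interior ball condition. In that setting, for every $r$, the gradient along the trajectory approaches the friction set at the rate $o(s^{-2(\alpha-1)/(\alpha+1)})$. Examples on the real line show that the rates valid for every $r$ are optimal, and that an exceptional set of thresholds is unavoidable.

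**Mathematics Subject Classifications:** 34G25, 37N40, 46N10, 90C25.

**Key words and phrases:** dry friction; nonsmooth convex optimization; doubly nonlinear evolution; time scaling; averaging; optimal convergence rates.

## 1 Introduction and preliminary results

Dry friction prevents a system from moving when the driving force is below a threshold. In optimization, it builds a stopping test into the dynamic. Trajectories then converge to approximate critical points, and the question is how fast.

Let $\mathcal H$ be a real Hilbert space. Following Adly and Attouch [2], we start from the doubly nonlinear inclusion

$$(\mathrm{DRYGRAD})\qquad \dot z(t)+\partial\phi(\dot z(t))+\partial f(z(t))\ni0.$$

The friction potential is $\phi(v)=rS_K(-v)$, where $r>0$ and $S_K(v)=\sup_{k\in K}\langle k,v\rangle$. We work under either of the following assumptions, where $\mathbb B(0,\kappa)$ denotes the closed ball.

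$$(\mathcal A_1)\quad\begin{cases}f:\mathcal H\to\mathbb R\cup\{+\infty\}\text{ is proper, lower semicontinuous, convex, bounded from below;}\\ K=\mathbb B(0,1),\text{ that is, }\phi=r\|\cdot\|.\end{cases}$$

$$(\mathcal A_2)\quad\begin{cases}f:\mathcal H\to\mathbb R\text{ is convex, }\mathcal C^1,\text{ bounded from below, and }\nabla f\text{ is Lipschitz on bounded sets;}\\ K=K_0+\mathbb B(0,\kappa),\text{ with }\kappa>0\text{ and }K_0\ni0\text{ closed, bounded and convex.}\end{cases}$$

Each contains the setting of the main result of [2], namely Theorem 4.2 there. The second also covers elliptic friction $\phi(v)=r\langle Qv,v\rangle^{1/2}$, with $Q$ bounded, symmetric and coercive.

By Moreau's decomposition, (DRYGRAD) is equivalent to

$$\dot z(t)+g(t)-\operatorname{proj}_{rK}(g(t))=0,\qquad g(t)\in\partial f(z(t)).\tag{1.1}$$

For $\alpha>1$ and $s\ge s_0>0$, time scaling and averaging lead to

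$$(\mathrm{DRYSTAR})\qquad \ddot x(s)+\frac\alpha s\dot x(s)+\xi(s)-\operatorname{proj}_{rK}(\xi(s))=0,\qquad \xi(s)\in\partial f(y(s)),$$

where $y(s):=x(s)+\frac{s}{\alpha-1}\dot x(s)$.

Solutions are understood in the strong sense. On bounded time intervals, $z\in H^1$, $x\in H^2$ and $g,\xi\in L^2$, and the equations hold almost everywhere. The Cauchy data $x(s_0)=x_0$, $\dot x(s_0)=x_1$ are always assumed to have finite energy:

$$x_0\in\operatorname{dom}f,\qquad y_0:=x_0+\tfrac{s_0}{\alpha-1}x_1\in\operatorname{dom}f.$$

We write $\Delta=f(y_0)-\inf f$.

Under $(\mathcal A_1)$, we measure stationarity by the *Ekeland gap*

$$\mathcal G_r(x)=\sup_{q\in\operatorname{dom}f}\{f(x)-f(q)-r\|x-q\|\}.$$

It vanishes exactly when $\partial f(x)$ meets $\mathbb B(0,r)$. For $r=0$ it reduces to $f(x)-\inf f$.

Our main result is Theorem 4.2. The table compares it with [2], where $f$ is smooth and the friction is isotropic. In the last column, $f$, $K$ and the Cauchy data are fixed before $r$ is chosen, and $\omega>0$ depends on $r$.

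| Quantity | In [2] | Assumptions here | Every $r$ | Almost every $r$ |
|---|---|---|---|---|
| $\Vert\dot x(s)\Vert$ | $o(s^{-1})$ | $(\mathcal A_1)$ or $(\mathcal A_2)$ | $o(s^{-1})$ | $\mathcal O(s^{-\alpha})$ |
| $\Vert x(s)-x_\infty\Vert$ | $o(1)$ | $(\mathcal A_1)$ or $(\mathcal A_2)$ | $o(1)$ | $\mathcal O(s^{1-\alpha})$ |
| $\operatorname{dist}(\partial f(y(s)),rK)$ | $o(s^{-1})$ | $(\mathcal A_1)$ or $(\mathcal A_2)$ | $o(s^{-2})$ | $\mathcal O(e^{-\omega s^2})$ |
| $\mathcal G_r(x(s))$ | not treated | $(\mathcal A_1)$, $\alpha>3$ | $o(s^{-2})$ | |
| $\operatorname{dist}(\nabla f(x(s)),rK)$ | $o(1)$ | $(\mathcal A_2)$ | $o\big(s^{-2\frac{\alpha-1}{\alpha+1}}\big)$ | $\mathcal O(s^{1-\alpha})$ |

### 1.1 Some historical facts

#### 1.1.1 Viscous friction and Hessian-driven damping

Su, Boyd and Candès [12] introduced the coefficient $\alpha/s$ to model Nesterov's method. Alecsa, László and Pinţa [5] studied the implicit Hessian damping produced by evaluating the gradient at an extrapolated point. Attouch, Boţ and Nguyen [6] derived the case $r=0$ of (DRYSTAR) from the steepest descent, and also treated nonsmooth potentials. For $\alpha>3$, Jensen's inequality gave them $f(x(s))-\min f=o(s^{-2})$.

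We use their averaging formula throughout. However, neither $\mathcal G_r$ nor $\operatorname{dist}(\nabla f(\cdot),rK)$ is convex in general. Our estimates at $x(s)$ rest instead on the fact that dry friction makes the end of the trajectory almost straight.

#### 1.1.2 Dry friction

Adly, Attouch and Cabot [3] proved finite time stabilization for oscillators with dry friction. Adly [1] recently treated implicit Hessian damping with constant coefficients. He obtains finite time stabilization when the limiting force lies in the interior of the friction set. For (DRYSTAR) with smooth $f$, the limiting force lies on the boundary as soon as $\nabla f(y_0)\notin rK$, so this mechanism is not available. Adly, Attouch and Le [4] studied a variant, for differentiable $f$, in which friction acts on a combination of the velocity and the gradient.

For (DRYSTAR) itself, the Gaussian rate is given in [2, Theorem 4.3] for positive definite quadratic functions. The nonsmooth case and the fast convergence of gradients are listed as open questions in [2, Section 7], where the possibility of shocks is raised.

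#### 1.1.3 Doubly nonlinear equations and changes of time

The classical existence theory for doubly nonlinear equations uses compactness [9]. We avoid it by a change of time. This device was used by Shimoyama [10] to relate $p$-gradient flows with different exponents, and by Attouch, Boţ and Nguyen [7] for closed-loop acceleration. Obtaining an estimate for almost every parameter from the differentiability of a monotone function is an idea familiar from Struwe's monotonicity trick [11]. We apply it to the length of the trajectory as a function of $r$.

### 1.2 Contents

Sections 2 and 3 treat (DRYGRAD) under $(\mathcal A_1)$ and $(\mathcal A_2)$ respectively. Section 4 proves the main theorem, and Section 5 its optimality. Section 6 lists open questions. Three elementary lemmas are collected in the appendix.

For a solution of (DRYGRAD) with $z(t_0)=y_0$, we use the notation

$$\delta(t)=\operatorname{dist}(\partial f(z(t)),rK),\qquad \ell(t)=\int_t^{+\infty}\delta(v)\,dv,\qquad \Lambda(r)=\ell(t_0).$$

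We will see that $\delta=\|\dot z\|$ almost everywhere. Thus $\ell(t)$ is the remaining length and $\Lambda(r)$ is the total length.

## 2 Steepest descent with two potentials: case $f$ nonsmooth

We assume $(\mathcal A_1)$ in this section. Let $\partial^0f(x)$ be the element of minimal norm of $\partial f(x)$. We use two classical results [8, Theorems 3.1, 3.2, 3.6 and Lemma 3.3].

* For $y_0\in\operatorname{dom}f$, the problem $\dot u+\partial f(u)\ni0$, $u(0)=y_0$, has a unique strong solution, and $\dot u=-\partial^0f(u)$ almost everywhere. The function $\rho(\sigma)=\operatorname{dist}(0,\partial f(u(\sigma)))\in[0,+\infty]$ is nonincreasing, right-continuous, and finite for $\sigma>0$. Moreover $f(y_0)-f(u(\sigma))=\int_0^\sigma\rho^2$.
* If $z\in H^1$ and $\partial f(z)$ has an $L^2$ selection, then $f\circ z$ is absolutely continuous. For almost every $t$, its derivative equals $\langle p,\dot z(t)\rangle$ for all $p\in\partial f(z(t))$.

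### 2.1 Existence and uniqueness of solution trajectories

Since $\int_0^\infty\rho^2\le\Delta$, the time $T(r)=\min\{\sigma\ge0:\rho(\sigma)\le r\}$ is finite.

**Theorem 2.1** *Under $(\mathcal A_1)$, (DRYGRAD) has a unique solution with $z(t_0)=y_0$. It has the following properties.*

*(i) $z=u\circ\sigma$, where $\sigma$ is nondecreasing and tends to $T(r)$. Hence $z(t)$ converges strongly to $z_\infty=u(T(r))$, and $\partial f(z_\infty)\cap\mathbb B(0,r)\neq\emptyset$.*

*(ii) Equation (1.1) holds with $g=\partial^0f(z)$. The function $\delta$ is nonincreasing and finite for $t>t_0$. Almost everywhere,*

$$\|\dot z\|=\delta,\qquad \frac d{dt}f(z)=-(r+\delta)\delta.\tag{2.1}$$

*(iii) $\Lambda(r)=\int_{\{\rho>r\}}\rho\,d\sigma\le\Delta/r$.*

**Proof.** *Existence.* The function $a(\sigma)=1-r/\max\{\rho(\sigma),r\}$ is nonincreasing, and is positive exactly on $[0,T(r)[$. Consider

$$\dot\sigma=a(\sigma)\ \text{ a.e.},\qquad\sigma(t_0)=0.\tag{2.2}$$

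Invert the map $\sigma\mapsto t_0+\int_0^\sigma1/a$ on $[0,T(r)[$. If its range is bounded, extend the inverse by the constant $T(r)$. This gives a Lipschitz solution of (2.2) that tends to $T(r)$. It is the only solution, because $a$ is nonincreasing.

Set $z=u\circ\sigma$ and $g=\partial^0f(z)$. The change of variables formula gives

$$\dot z=-a(\sigma)g=-\big(g-\operatorname{proj}_{\mathbb B(0,r)}g\big),\qquad\|\dot z\|=(\rho(\sigma)-r)_+=\delta.$$

It also gives $\int\delta^2dt\le\int\rho^2d\sigma\le\Delta$. Since $\|g\|\le r+\delta$, the curve $z$ is a strong solution. Properties (i)–(iii) follow from those of $u$ by the same change of variables.

*Uniqueness.* Let $(z,g)$ be any solution of (1.1). Then $\dot z=-bg$ with $b=1-r/\max\{\|g\|,r\}$. At almost every time where $b>0$, the chain rule gives $\langle p,g\rangle=\|g\|^2$ for all $p\in\partial f(z)$. Thus $g=\partial^0f(z)$ at such times. Where $b=0$, we have $\|g\|\le r$. In both cases,

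$$b=1-r/\max\{\operatorname{dist}(0,\partial f(z)),r\}.\tag{2.3}$$

Put $\tilde\sigma(t)=\int_{t_0}^tb$ and $\tilde z=u\circ\tilde\sigma$. Almost everywhere, $\dot{\tilde z}=-b\,\partial^0f(\tilde z)$ where $b>0$, and $\dot{\tilde z}=0$ where $b=0$. Monotonicity of $\partial f$ gives $\frac d{dt}\|z-\tilde z\|^2\le0$, so $z=\tilde z$. By (2.3), $\tilde\sigma$ solves (2.2). Hence $\tilde\sigma=\sigma$. ■

### 2.2 Exponential convergence for almost every threshold

**Theorem 2.2** *Assume $(\mathcal A_1)$ and fix $y_0$. Let $r_0,m>0$. For all $r>r_0$ outside a set of Lebesgue measure at most $2\Delta/(mr_0)$,*

$$\|z(t)-z_\infty\|\le\ell(t)\le\frac\Delta r\,e^{-(t-t_0)/m}\qquad\text{for all }t\ge t_0.$$

*In particular, $\ell$ decays exponentially for almost every $r>0$.*

**Proof.** Define a measure on $]0,+\infty[$ by $\nu(E)=\int_{\{\rho\in E\}}\rho\,d\sigma$. It does not depend on $r$, and $\nu(]r_0,+\infty[)\le\Delta/r_0$. On $]\sigma(t),T(r)[$ we have $r<\rho\le r+\delta(t)$. Therefore, for $t>t_0$,

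$$\ell(t)=\int_{\sigma(t)}^{T(r)}\rho\,d\sigma\le\nu\big(]r,r+\delta(t)]\big).$$

If $\nu(]r,r+h])\le mh$ for all $h>0$, then $\ell\le m\delta=-m\dot\ell$ almost everywhere. This gives the estimate.

The remaining values of $r$ are controlled by the Hardy–Littlewood covering argument. Each lies in a bounded open interval $U\subset\,]r_0,+\infty[$ with $\nu(U)>m|U|$. Any compact subset of the union of these intervals is covered by finitely many of them, with no point in more than two. So the union has measure at most $2\nu(]r_0,+\infty[)/m$.

For the last assertion, let $m\to+\infty$ and then $r_0\to0$. ■

### 2.3 Decay of the Ekeland gap

**Lemma 2.1** *Under $(\mathcal A_1)$, we have $\mathcal G_r(z(t))\le2\int_t^{+\infty}\delta(v)^2dv$ for all $t\ge t_0$.*

**Proof.** Fix $q\in\operatorname{dom}f$ and set $\Phi(t)=f(z(t))-f(q)-r\|z(t)-q\|$. At almost every time where $\Phi>0$, we have $z\ne q$ and

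$$\langle g,z-q\rangle\ge f(z)-f(q)>r\|z-q\|.$$

Hence $\|g\|=r+\delta$ and $\frac d{dt}\|z-q\|\le-\frac{r\delta}{r+\delta}$. With (2.1), this gives

$$\dot\Phi\ge-(r+\delta)\delta+\frac{r^2\delta}{r+\delta}\ge-2\delta^2.$$

So the positive part of $\Phi$ satisfies $\frac d{dt}\Phi_+\ge-2\delta^2$ almost everywhere. It tends to zero, because $f(z(t))\to f(z_\infty)$ and $\mathcal G_r(z_\infty)=0$. Integrate over $[t,+\infty[$ and take the supremum over $q$. ■

## 3 Steepest descent with two potentials: case $f$ smooth, anisotropic friction

We assume $(\mathcal A_2)$ in this section. Set $d_r(g)=\operatorname{dist}(g,rK)=(\operatorname{dist}(g,rK_0)-r\kappa)_+$ and

$$N_r(g)=\frac1{r\kappa}\operatorname{proj}_{\mathbb B(0,r\kappa)}\big(g-\operatorname{proj}_{rK_0}g\big)=N_1(g/r).$$

The map $N_r$ is $\frac1{r\kappa}$-Lipschitz. For $g\notin rK$, the vector $N_r(g)=\nabla d_r(g)$ has norm one, and $g-\operatorname{proj}_{rK}g=d_r(g)N_r(g)$. For every $g$ and every unit vector $n$,

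$$S_K(n)\ge\kappa,\qquad\langle g,n\rangle\le rS_K(n)+d_r(g).\tag{3.1}$$

The second relation is an equality when $g\notin rK$ and $n=N_r(g)$.

By Lemma A.1, on each ball there is a constant $L>0$ such that

$$\langle\nabla f(q)-\nabla f(p),q-p\rangle\ge\tfrac1L\|\nabla f(q)-\nabla f(p)\|^2.\tag{3.2}$$

### 3.1 First convergence properties

Item (ii) below controls the gradient on the whole convex hull of the future trajectory. This is what makes averaging possible.

**Theorem 3.1** *Under $(\mathcal A_2)$, (DRYGRAD) has a unique global solution with $z(t_0)=y_0$. It has the following properties.*

*(i) The function $\delta=\|\dot z\|$ is nonincreasing, $\Lambda(r)\le\Delta/(r\kappa)$, and $z(t)\to z_\infty$ with $\nabla f(z_\infty)\in rK$. If $\delta(t_0)>0$, then $\delta(t)>0$ for all $t$.*

*(ii) For all sufficiently large $t$,*

$$d_r(\nabla f(p))\le\tfrac98\,\delta(t)\qquad\text{for all }p\in\overline{\operatorname{conv}}\;z([t,+\infty[).$$

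**Proof.** (i) The vector field in (1.1) is Lipschitz on bounded sets. With $g=\nabla f(z)$, the equality case of (3.1) gives $\frac d{dt}f(z)\le-r\kappa\delta$. This bounds the length, and so gives global existence and convergence. By backward uniqueness, a nonconstant solution never reaches an equilibrium.

Take $L$ as in (3.2) for a ball containing the trajectory. The curve $g$ is locally Lipschitz, and almost everywhere

$$\delta\dot\delta=\langle g-\operatorname{proj}_{rK}g,\dot g\rangle=-\langle\dot z,\dot g\rangle\le-\|\dot g\|^2/L.\tag{3.3}$$

Thus $\delta$ is nonincreasing. Being integrable, it tends to zero.

(ii) We may assume $\delta>0$. Fix $t$ with $L\ell(t)\le r\kappa/2$. Write $\ell=\ell(t)$, $\delta=\delta(t)$ and $n=N_r(g(t))$. By (3.3) and the Cauchy–Schwarz inequality, $\int_t^\infty\|\dot g\|\le\sqrt{L\ell\delta}$. Consequently,

$$\|N_r(g(v))-n\|\le\theta:=\frac{\sqrt{L\ell\delta}}{r\kappa}\qquad(v\ge t).$$

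Integrating $\dot z(v)=-\delta(v)N_r(g(v))$, we see that each point $p=z(v)$ with $v\ge t$ can be written as

$$p=z(t)-\lambda n-e,\qquad0\le\lambda\le\ell,\quad\|e\|\le\theta\lambda.$$

The points of this form make up a closed convex set. So every $p$ in the closed convex hull has this form.

If $\lambda=0$ or $\nabla f(p)\in rK$, there is nothing to prove. Otherwise, put $D=\nabla f(p)-g(t)$. From (3.2),

$$\langle D,n\rangle\le\theta\|D\|-\frac{\|D\|^2}{L\ell}.$$

Convexity of $d_r$ and the Lipschitz property of $N_r$ now give

$$\begin{aligned}d_r(\nabla f(p))&\le\delta+\langle N_r(\nabla f(p)),D\rangle\le\delta+\langle n,D\rangle+\frac{\|D\|^2}{r\kappa}\\&\le\delta+\theta\|D\|-\frac{\|D\|^2}{2L\ell}\le\delta+\frac{L\ell\theta^2}2\le\frac98\delta.\qquad\blacksquare\end{aligned}$$

### 3.2 Exponential convergence for almost every threshold

With anisotropic friction, different thresholds produce different curves, so the proof of Theorem 2.2 does not apply. We compare neighbouring curves instead.

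**Theorem 3.2** *Assume $(\mathcal A_2)$ and fix $y_0$. For almost every $r>0$, there is $m>0$ such that $\ell(t)=\mathcal O(e^{-t/m})$.*

**Proof.** The solution is constant if $\nabla f(y_0)\in rK$. The other values of $r$ form an open interval. Let $I$ be a compact subinterval of it. For $r\in I$, the trajectories have uniformly bounded length, so they lie in one ball. Take $L$ as in (3.2) for this ball.

Let $\gamma_r:[0,\Lambda(r)]\to\mathcal H$ be the arc length parametrization, with $\gamma_r(\Lambda(r))=z_\infty$. It satisfies

$$\gamma_r'=-N_1\big(\nabla f(\gamma_r)/r\big),\qquad\gamma_r(0)=y_0.$$

This vector field is jointly Lipschitz in $r\in I$ and in the point of the ball. By Gronwall's lemma, there is $A>0$ such that every $\gamma_r'$ is $A$-Lipschitz and

$$\|\gamma_r(a)-\gamma_{r'}(a)\|\le A|r-r'|\qquad\text{for }r,r'\in I,\quad a\le\min\{\Lambda(r),\Lambda(r')\}.$$

Set $B=3LA^2/\kappa$. We claim that, for $r,r+h\in I$ with $0<h\le B^{-2}$, and for $a\in[0,\Lambda(r)]$,

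$$d_r\big(\nabla f(\gamma_r(a))\big)\le\frac{\kappa h}2\quad\Longrightarrow\quad\Lambda(r+h)\le a+Bh.\tag{3.4}$$

Suppose that the hypothesis holds but $\Lambda(r+h)>a+Bh$. Put

$$p=\gamma_r(a),\quad q=\gamma_{r+h}(a+Bh),\quad n=N_{r+h}(\nabla f(q)),\quad D=\nabla f(q)-\nabla f(p).$$

Comparing both $p$ and $q$ with $\gamma_{r+h}(a)$, we obtain

$$p-q=Bh\,n+e,\qquad\|e\|\le Ah+\tfrac12AB^2h^2\le2Ah.$$

Since $\nabla f(q)\notin(r+h)K$, the vector $n$ has norm one. By (3.1) and its equality case,

$$\langle D,n\rangle\ge(r+h)S_K(n)-rS_K(n)-\frac{\kappa h}2\ge\frac{\kappa h}2.$$

Inserting these estimates in (3.2) gives

$$\tfrac12B\kappa h^2\le2Ah\|D\|-\|D\|^2/L\le LA^2h^2.$$

This contradicts the choice of $B$, and proves (3.4).

We use (3.4) twice. First take $a=\Lambda(r)$, where the distance vanishes. We get $\Lambda(r+h)\le\Lambda(r)+Bh$. Thus $r\mapsto\Lambda(r)-Br$ is nonincreasing on $I$, and $\Lambda$ is differentiable almost everywhere on $I$.

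Next, let $r$ be an interior point of $I$ where $\Lambda$ is differentiable. For large $t$, take $a=\Lambda(r)-\ell(t)$ and $h=2\delta(t)/\kappa$. Then

$$\ell(t)\le\Lambda(r)-\Lambda(r+h)+Bh=\mathcal O(\delta(t)).$$

So there is $m>0$ such that $\ell\le-m\dot\ell$ for large $t$. Countably many intervals $I$ suffice to conclude. ■

## 4 Convergence properties of the inertial system (DRYSTAR)

### 4.1 Well-posedness by scaling and averaging

As in [2, 6], set

$$\tau(s)=\frac{s^2}{2(\alpha-1)},\qquad t_0=\tau(s_0),\qquad\beta=\frac{\alpha-1}2,\qquad X(\tau(s))=x(s).$$

**Theorem 4.1** *Assume $(\mathcal A_1)$ or $(\mathcal A_2)$, and let $\alpha>1$. For Cauchy data with $x_0,y_0\in\operatorname{dom}f$, (DRYSTAR) has a unique global strong solution. In particular, its velocity is continuous. We have $y=z\circ\tau$, where $z$ solves (DRYGRAD) with $z(t_0)=y_0$. For $t_0\le t_1\le t$,*

$$X(t)=\Big(\frac{t_1}t\Big)^\beta X(t_1)+\frac\beta{t^\beta}\int_{t_1}^tv^{\beta-1}z(v)\,dv.\tag{4.1}$$

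**Proof.** We have $\dot y=\dot\tau\,(\ddot x+\frac\alpha s\dot x)$. Hence $x$ solves (DRYSTAR) if and only if $y\circ\tau^{-1}$ solves (1.1). By Theorems 2.1 and 3.1, this determines $y$ uniquely, and $y$ is locally $H^1$. The linear problem $x+\frac s{\alpha-1}\dot x=y$, $x(s_0)=x_0$, has a unique solution. It is locally $H^2$ and satisfies $\dot x(s_0)=x_1$. In the variable $t$, the equation reads $X+\frac t\beta\dot X=z$, which integrates to (4.1). ■

Let $\mu_t$ be the probability measure on $[t_0,t]$ with $\mu_t([t_0,v])=(v/t)^\beta$. It has an atom at $t_0$. Formula (4.1) becomes

$$X(t)=\bar z(t)+(t_0/t)^\beta(x_0-y_0),\qquad\bar z(t):=\int z\,d\mu_t.\tag{4.2}$$

### 4.2 A substitute for Jensen's inequality

Under $(\mathcal A_1)$, we have $\mathcal G_r=f-F$, where

$$F(x)=\inf_q\{f(q)+r\|x-q\|\}$$

is finite, convex and $r$-Lipschitz. We need a lower bound for $F(\bar z)$, whereas convexity gives an upper bound. Set

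$$J(t)=\int\delta(v)\Big(1+\ln^2\frac tv\Big)d\mu_t(v).$$

**Lemma 4.1** *Assume $(\mathcal A_1)$, $\beta\ge1$, and $0<\delta<+\infty$ on $[t_0,+\infty[$. There is a constant $C$, depending only on $\beta$, such that for $t\ge2t_0$,*

$$\int f(z)\,d\mu_t-F(\bar z(t))\le C\Lambda(r)J(t).$$

**Proof.** Fix $t$, and write $\mu=\mu_t$, $\Lambda=\Lambda(r)$, $J=J(t)$. For $v\in[t_0,t[$, define

$$\lambda(v)=\int_v^t\delta,\qquad c(v)=\frac{z(v)-z(t)}{\lambda(v)},\qquad n(v)=\frac{\partial^0f(z(v))}{r+\delta(v)}.$$

Then $\|c\|\le1=\|n\|$. The function $\lambda$ is convex, decreasing, and at most $\Lambda$. By (2.1),

$$r\lambda(v)\le f(z(v))-f(z(t))\le(r+\delta(v))\lambda(v).\tag{4.3}$$

*Step 1: the chord $c$ turns slowly.* The subgradient inequality at $z(v)$ and (4.3) give $(r+\delta)\langle n,c\rangle\ge r$. Hence $1-\langle n,c\rangle\le\delta/r$, and so

$$\|n-c\|^2\le2\delta/r,\qquad1-\|c\|^2\le2\delta/r.$$

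Since $\dot z=\dot\lambda n$, we have $\dot c=(n-c)\dot\lambda/\lambda$. For $v\le v'<t$, monotonicity of $\delta$ therefore gives

$$\|c(v)-c(v')\|^2\le\frac{2\delta(v)}r\ln^2\frac{\lambda(v)}{\lambda(v')}.$$

Using the identity $2(1-\langle c,c'\rangle)=\|c-c'\|^2+(1-\|c\|^2)+(1-\|c'\|^2)$, we get

$$r\big(1-\langle c(v),c(v')\rangle\big)\le\delta(v)\Big(2+\ln^2\frac{\lambda(v)}{\lambda(v')}\Big).\tag{4.4}$$

*Step 2: a reference point.* Let $\bar\lambda=\int\lambda\,d\mu$, and choose $b\in[t_0,t[$ with $\lambda(b)=\bar\lambda$. We claim that

$$\bar\lambda\,\delta(b)\le\max\{2^\beta,8\}\,\Lambda J.\tag{4.5}$$

If $b\ge t/2$, then $\delta(b)\le\delta(t/2)\le2^\beta J$, which is enough.

If $b<t/2$, convexity of $\lambda$ gives $\lambda\le\bar\lambda/2$ on $]3t/4,t]$. This interval has $\mu$-measure at least $1/4$. Thus $\int_{]b,t]}\lambda\,d\mu\le\frac78\bar\lambda$, and

$$\bar\lambda\,\delta(b)\le8\int_{[t_0,b]}\lambda\delta\,d\mu\le8\Lambda J.$$

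This proves (4.5). By Lemma 2.1 and $\delta(t)\le J$, it follows that

$$G:=\mathcal G_r(z(b))\le2\bar\lambda\delta(b)+2\Lambda\delta(t)\le C\Lambda J.\tag{4.6}$$

*Step 3: a supporting hyperplane.* Choose $r\eta\in\partial F(z(b))$, so that $\|\eta\|\le1$. By (4.3), $F(z(b))\ge f(z(t))+r\bar\lambda-G$. Apply the subgradient inequality for $F$ to the points $z(t)$ and $\bar z(t)$. Using $F\le f$ for the first and $\langle\eta,c(b)\rangle\le1$ for the second, we obtain

$$r\bar\lambda\big(1-\langle\eta,c(b)\rangle\big)\le G,\qquad F(\bar z(t))\ge f(z(t))-G+r\int\lambda\langle\eta,c\rangle\,d\mu.$$

Combine these with (4.3). Then apply Lemma A.3 to $\eta,c(b),c(v)$, and use (4.4). This gives

$$\begin{aligned}\int f(z)\,d\mu-F(\bar z(t))&\le G+\int\lambda\delta\,d\mu+r\int\lambda\big(1-\langle\eta,c\rangle\big)d\mu\\&\le3G+\Lambda J+2\int\lambda(v)\,\delta(\min\{v,b\})\Big(2+\ln^2\frac{\lambda(v)}{\bar\lambda}\Big)d\mu(v).\end{aligned}$$

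For $v\le b$, we have $\lambda(v)(v/t)^\beta\le\bar\lambda\le\lambda(v)$. Hence $0\le\ln(\lambda(v)/\bar\lambda)\le\beta\ln(t/v)$, and this part of the last integral is at most $(2+\beta^2)\Lambda J$.

For $v>b$, use $\theta(2+\ln^2\theta)\le2$ on $]0,1]$. This part is at most $2\bar\lambda\delta(b)$. The conclusion follows from (4.5) and (4.6). ■

### 4.3 Convergence rates of (DRYSTAR)

**Theorem 4.2** *Assume $(\mathcal A_1)$ or $(\mathcal A_2)$. Let $\alpha>1$, and fix Cauchy data with $x_0,y_0\in\operatorname{dom}f$. For every $r>0$, the solution of (DRYSTAR) has the following properties.*

*(i) $\|\dot x(s)\|=o(1/s)$ and $\int_{s_0}^\infty\|\dot x\|\le\Lambda(r)+\|x_0-y_0\|$. The trajectory converges strongly to $x_\infty=z_\infty$, and $\partial f(x_\infty)\cap rK\ne\emptyset$.*

*(ii) $\operatorname{dist}(\partial f(y(s)),rK)=o(s^{-2})$.*

*(iii) Under $(\mathcal A_1)$, if $\alpha>3$, then $\mathcal G_r(x(s))=o(s^{-2})$.*

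*(iv) Under $(\mathcal A_2)$, $\operatorname{dist}(\nabla f(x(s)),rK)=o\big(s^{-2(\alpha-1)/(\alpha+1)}\big)$.*

*Moreover, the following holds for all $r>0$ outside a Lebesgue null set that depends only on $f$, $K$ and $y_0$.*

*(v) There are $\omega>0$ and $\zeta\in\mathcal H$ such that*

$$x(s)=x_\infty+\frac\zeta{s^{\alpha-1}}+\mathcal O(e^{-\omega s^2}),\qquad\dot x(s)=-\frac{(\alpha-1)\zeta}{s^\alpha}+\mathcal O(e^{-\omega s^2}),$$

$$\|y(s)-x_\infty\|+\operatorname{dist}(\partial f(y(s)),rK)=\mathcal O(e^{-\omega s^2}).$$

**Proof.** (i) We follow [2, 6]. Since $\frac d{ds}(s^\alpha\dot x)=(\alpha-1)s^{\alpha-1}\dot y$,

$$\dot x(s)=\Big(\frac{s_0}s\Big)^\alpha x_1+\frac{\alpha-1}{s^\alpha}\int_{s_0}^sv^{\alpha-1}\dot y(v)\,dv.$$

Here $\int_{s_0}^\infty\|\dot y\|=\Lambda(r)<+\infty$. Dominated convergence gives $s\dot x(s)\to0$, and Tonelli's theorem gives the bound on the length. Finally, $x-y=-\frac s{\alpha-1}\dot x\to0$, so $x(s)\to z_\infty$.

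(ii) This distance equals $\delta(\tau(s))$. Apply Lemma A.2.

(iii) Here $\beta>1$. By (4.1) and Jensen's inequality, $X(t)\in\operatorname{dom}f$ for all $t$. After restarting at a later time, we may therefore assume $\delta(t_0)<+\infty$.

Suppose first that $\delta(t_1)=0$ for some $t_1$. Then $X(t)=z_\infty+(t_1/t)^\beta(X(t_1)-z_\infty)$ for $t\ge t_1$. Since $f$ is convex, $F$ is Lipschitz and $f(z_\infty)=F(z_\infty)$, we get $\mathcal G_r(X(t))=\mathcal O(t^{-\beta})$.

Otherwise, Jensen's inequality and (4.2) give

$$f(X(t))\le\int f(z)\,d\mu_t+\mathcal O(t^{-\beta}),\qquad F(X(t))\ge F(\bar z(t))-\mathcal O(t^{-\beta}).$$

Lemmas 4.1 and A.2 then yield $\mathcal G_r(X(t))=o(1/t)$. In both cases, take $t=\tau(s)$.

(iv) For large $t$, take $t_1=t^{\beta/(\beta+1)}$, so that $(t_1/t)^\beta=1/t_1$. By (4.1),

$$X(t)=p+\frac1{t_1}\big(X(t_1)-p\big)\qquad\text{for some }p\in\overline{\operatorname{conv}}\;z([t_1,t]).$$

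Both $p$ and $X(t_1)$ tend to $z_\infty$ as $t\to+\infty$. Let $L$ be a Lipschitz constant of $\nabla f$ near $z_\infty$. By Theorem 3.1(ii) and Lemma A.2,

$$d_r(\nabla f(X(t)))\le\frac98\delta(t_1)+\frac L{t_1}\|X(t_1)-p\|=o(1/t_1).$$

For $t=\tau(s)$, the time $t_1$ is a constant multiple of $s^{2(\alpha-1)/(\alpha+1)}$.

(v) By Theorems 2.2 and 3.2, for almost every $r$ there is $m>0$ with $\ell(t)=\mathcal O(e^{-t/m})$. Fix $0<\omega<\frac1{2(\alpha-1)m}$. The last estimate in (v) follows from $\|z(t)-z_\infty\|\le\ell(t)$ and $\delta(t)\le\ell(t-1)$. Define

$$\zeta=s_0^{\alpha-1}(x_0-x_\infty)+(\alpha-1)\int_{s_0}^{+\infty}v^{\alpha-2}(y(v)-x_\infty)\,dv.$$

Integrating $\frac d{ds}\big(s^{\alpha-1}(x-x_\infty)\big)=(\alpha-1)s^{\alpha-2}(y-x_\infty)$, we obtain

$$x(s)-x_\infty-\frac\zeta{s^{\alpha-1}}=-\frac{\alpha-1}{s^{\alpha-1}}\int_s^{+\infty}v^{\alpha-2}(y(v)-x_\infty)\,dv=\mathcal O(e^{-\omega s^2}).$$

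The expansion of the velocity follows from $\dot x=\frac{\alpha-1}s(y-x)$. ■

**Remark 4.1** For fixed $r$ and $y_0$, the vector $\zeta$ vanishes for at most one value of $x_0$. Apart from that case, the orders $s^{1-\alpha}$ and $s^{-\alpha}$ in (v) are exact.

**Remark 4.2** The formula $x(s)=x_\infty+\zeta s^{1-\alpha}$, with no remainder, appears in [2, Remark 4.1] as a consequence of finite time stabilization of $z$. Theorem 3.1(i) shows that, when $\nabla f$ is Lipschitz on bounded sets, such stabilization occurs only if $z$ is constant. Item (v) shows that the formula nevertheless holds for almost every $r$, up to a Gaussian remainder.

**Remark 4.3** For smooth $f$ and isotropic friction, (ii) already follows from the velocity estimate in [2, Theorem 3.1], although only the rate $o(1/s)$ is stated in [2, Theorem 5.1]. The same observation improves the rate for the dual trajectory $w$ of that theorem, which is given by (4.1) with $\nabla f(z)$ in place of $z$. Under $(\mathcal A_2)$ and for $\alpha>3$, Jensen's inequality and Lemma A.2 give $\operatorname{dist}(w(s),rK)=o(s^{-2})$.

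## 5 Optimality of the convergence rates

**Theorem 5.1** *Let $\mathcal H=\mathbb R$, $K=[-1,1]$ and $\alpha>1$.*

*(a) Let $r>0$, and let $\varepsilon$ be a positive function tending to zero at infinity. There are a convex $f$, with a minimizer and a $1$-Lipschitz derivative, and a solution of (DRYSTAR) such that none of the quantities*

$$s|\dot x(s)|,\qquad s^2d_r(f'(y(s))),\qquad s^2\mathcal G_r(x(s)),\qquad s^{2\frac{\alpha-1}{\alpha+1}}d_r(f'(x(s)))$$

*is $\mathcal O(\varepsilon(s))$.*

*(b) For every null set $E\subset\,]0,1[$, there are a function $f$ of the same class and Cauchy data such that Theorem 4.2(v) fails for all $r\in E$.*

*(c) Under $(\mathcal A_1)$, the conclusion of Theorem 4.2(iii) can fail for each $\alpha\le3$, and $\operatorname{dist}(\partial f(x(s)),rK)$ need not tend to zero.*

**Proof.** We take $x_1=0$ throughout, so that $x_0=y_0$.

(a) Put $a_k=2^{-k}$ for $k\ge1$. Given $t_k$, define $T_k$ by $(t_k/(2T_k))^\beta=6/t_k$. Choose $t_k\ge\max\{2t_0,2\}$ inductively, so large that

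$$T_k\ge t_k,\qquad t_{k+1}\ge t_kT_k,\qquad\sum_{1\le j<k}\frac{a_j}{t_j}e^{t_j-t_k}\le\frac{a_k}{t_k},\qquad\sup_{\tau(s)\ge t_k/2}\varepsilon(s)\le a_k^3.$$

Set

$$\delta(t)=\sum_{k\ge1}\frac{a_k}{t_k}\min\{1,e^{t_k-t}\},\qquad z(t)=\int_t^{+\infty}\delta.$$

The function $\delta$ is positive and integrable, and $0\le-\dot\delta\le\delta$ almost everywhere.

Define $f'$ on $]0,z(t_0)]$ by $f'(z(t))=r+\delta(t)$. Extend it by $f'(x)=r+x$ for $x\le0$, and by a constant for $x\ge z(t_0)$. Then $f'$ is nondecreasing and $1$-Lipschitz, the point $-r$ minimizes $f$, and $z$ solves (DRYGRAD). Integration by parts in (4.1) gives

$$X(t)=z(t)+\int_{t_0}^t(v/t)^\beta\delta(v)\,dv.\tag{5.1}$$

On $[t_k/2,t_k]$ we have $\delta\ge a_k/t_k$. This yields four lower bounds.

* At $\tau(s)=t_k$, formula (5.1) gives $\frac s{\alpha-1}|\dot x(s)|=X(t_k)-z(t_k)\ge2^{-\beta-1}a_k$.
* At the same time, $t_k\,d_r(f'(z(t_k)))\ge a_k$.
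* For $x\ge0$, we have $\mathcal G_r(x)\ge\int_0^x(f'-r)$. Since $X\ge z$, this gives $\mathcal G_r(X(t_k/2))\ge\int_{t_k/2}^\infty\delta^2\ge a_k^2/(2t_k)$.
* The choice of the sequence gives $\int_{t_k}^{T_k}\delta\le3a_k/t_k$. By (5.1),
$$X(T_k)-z(t_k)\ge\frac{a_k}2\Big(\frac{t_k}{2T_k}\Big)^\beta-\frac{3a_k}{t_k}=0.$$
Hence $d_r(f'(X(T_k)))\ge a_k/t_k$, which is a constant multiple of $a_kT_k^{-\beta/(\beta+1)}$.

So each of the four quantities is at least a fixed positive multiple of $a_k^2$ at some time $s$ with $\tau(s)\ge t_k/2$. At that time $\varepsilon(s)\le a_k^3$, which proves (a).

(b) Choose open sets $U_j\supset E$ with $|U_j|\le2^{-j}$, and set

$$\Psi(p)=\int_0^p\Big(1+\sum_{j\ge1}\mathbf 1_{U_j}\Big),\qquad f'=\Psi^{-1},\qquad y_0=\Psi(1).$$

The function $f'$ is increasing and $1$-Lipschitz, and it vanishes at $0$. For $r\in E$,

$$\frac{\ell(t)}{\delta(t)}=\frac{\Psi(r+\delta(t))-\Psi(r)}{\delta(t)}\longrightarrow+\infty.$$

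Since $\dot\ell=-\delta$, it follows that $\ln\ell(t)=o(t)$. Thus $|y(s)-x_\infty|=\ell(\tau(s))$ is not $\mathcal O(e^{-\omega s^2})$ for any $\omega>0$.

(c) Take $f(x)=2r|x|$ and $x_0>0$. Then $z$ reaches $0$ in finite time, and $x(s)=\zeta s^{1-\alpha}$ for large $s$, with $\zeta>0$. For such $s$, we have $\mathcal G_r(x(s))=r\zeta s^{1-\alpha}$ and $\partial f(x(s))=\{2r\}$. ■

## 6 Conclusion, perspective

With isotropic friction, the convergence theorem of [2] holds for all proper, lower semicontinuous, convex potentials that are bounded from below. Its velocity estimate is optimal for a prescribed threshold. For a given potential and initial condition, it improves to $\mathcal O(s^{-\alpha})$ at almost every threshold.

We do not know whether Theorem 3.2 holds for every dry friction, without the interior ball condition. We have not treated a nonsmooth potential together with anisotropic friction. It also remains to find which of these rates survive temporal discretization.

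## A Auxiliary results

The first lemma is a local form of the Baillon–Haddad inequality, with the usual proof.

**Lemma A.1** *Let $f$ be convex and differentiable, with $\nabla f$ $L$-Lipschitz on $\mathbb B(0,3R)$ for some $L>0$. Then (3.2) holds on $\mathbb B(0,R)$.*

**Proof.** Let $D=\nabla f(q)-\nabla f(p)$. The point $q'=q-D/L$ lies in $\mathbb B(0,3R)$. Convexity and the descent lemma give

$$f(p)+\langle\nabla f(p),q'-p\rangle\le f(q')\le f(q)+\langle\nabla f(q),q'-q\rangle+\tfrac L2\|q'-q\|^2.$$

Hence $f(q)-f(p)-\langle\nabla f(p),q-p\rangle\ge\|D\|^2/(2L)$. Exchange $p$ and $q$, and add. ■

**Lemma A.2** *Let $\delta:[t_0,+\infty[\to[0,+\infty[$ be nonincreasing and integrable. Then $t\delta(t)\to0$. If $\beta>1$, then also $tJ(t)\to0$.*

**Proof.** For $t\ge2t_0$, we have $t\delta(t)\le2\int_{t/2}^t\delta\to0$. Next,

$$tJ(t)=t\Big(\frac{t_0}t\Big)^\beta\delta(t_0)\Big(1+\ln^2\frac t{t_0}\Big)+\beta\int_{t_0/t}^1\big[t\theta\,\delta(t\theta)\big]\theta^{\beta-2}(1+\ln^2\theta)\,d\theta.$$

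The first term tends to zero because $\beta>1$. The second does so by dominated convergence. ■

**Lemma A.3** *If $a,b,c\in\mathbb B(0,1)$, then $1-\langle a,c\rangle\le2(1-\langle a,b\rangle)+2(1-\langle b,c\rangle)$.*

**Proof.** We have $2\langle b,a+c\rangle\le2+\frac12\|a+c\|^2\le3+\langle a,c\rangle$. ■
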